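# On margins, smooth norms, and the Littlestone dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margin bounds for linear classifiers hold in every normed space with a finite smoothness constant, and not only in Euclidean space. We determine which concept classes have a margin in such a space. Every class of $\pm1$-valued functions with Littlestone dimension $d\ge1$ is a class of linear classifiers with margin $1/2$ in a Banach space, depending on the class, whose smoothness constant is $O(d\log 2d)$. Hence the Perceptron bound, optimized over norms and embeddings, equals the optimal mistake bound up to a logarithmic factor. It also follows that a class has a positive margin in some uniformly convex space if and only if its Littlestone dimension is finite.

We then separate margin from dimension in both directions. A constant margin in a smooth norm need not survive any projection, linear or not, that is chosen before the learning problem. Half-planes in $\mathbb R^2$ have a positive margin only in spaces that shatter arbitrarily large sets with margin arbitrarily close to $1$.

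## 1 Introduction

Learning theory has two standard explanations for the success of a linear classifier: the data lies in few dimensions, or it lies far from the separating hyperplane. Garg, Har-Peled and Roth [GHR02], following [AV99], reduced the second explanation to the first. They project the data and the classifier at random into $k$ dimensions, bound the resulting error (the *projection profile*) in terms of the margin distribution, and apply VC theory in the projected space.

That reduction is Euclidean, but margin bounds are not. The mistake bound of the Perceptron and the bounds based on the margin distribution need only that the norm be smooth [GLS01, KP02, KST08]. For a norm with smoothness constant $\kappa$, the quantity $1/\gamma^2$ is replaced by $\kappa/\gamma^2$. One can therefore ask how far margin theory reaches. If we may choose both the features and the norm, which concept classes have a margin? Is margin still a form of low dimension, and is low dimension a form of margin?

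For the Euclidean norm, the known answer to the first question is discouraging. Most classes of small VC dimension have no embedding with a useful margin [BES02]. For general norms, Ashlagi, Livni, Moran and Waknine [ALMW26] recently asked whether linear classification in Banach spaces is a universal model of learning with a margin. They showed that it is not, using real-valued classes whose sample complexity is not polynomial in the inverse margin. This obstruction says nothing about ordinary, $\pm1$-valued, concept classes.

We answer the question for these classes. Let $\mathrm{pc}(H)$ be the infimum of the Perceptron bound $\kappa/\gamma^2$ over all representations of $H$ in all normed spaces. Our main result (Theorem 3.1) is that every class of $\pm1$-valued functions with Littlestone dimension $1\le d<\infty$ satisfies
$$d\ \le\ \mathrm{pc}(H)\ \le\ C\,d\log(2d).$$
The size of the domain plays no role, and the domain may be infinite. The Littlestone dimension is the optimal mistake bound of the class [Lit88]. So every mistake bound is, up to a logarithm, a margin bound.

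The two explanations of generalization then come apart. There is a smooth space in which problems of margin $1/2$ defeat every projection to a fixed dimension that is chosen in advance (Theorem 4.1). Conversely, half-planes in $\mathbb R^2$ have no positive margin in any normed space in which a margin limits the size of shattered sets (Theorem 4.2). The latter statement needs no smoothness assumption.

The intuition behind the main result is as follows. A finite class $H$ has a constant margin in $\ell_q(H)$ with $q\approx\log|H|$. An infinite class looks finite from any $n$ points, and we weight each pattern on these points by the number of patterns it may later split into. This gives a weighted $\ell_q$ norm for each scale $n$, with an exponent $q$ that does not depend on $n$. A long random sum of functions of one scale depends on too many points to belong to that scale. However, a short random sample of the summands predicts most of the others, so the sum can be spread over the following scales with geometrically decaying norms.

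The construction is an existence result. We make no claim that the norm can be computed efficiently.

## 2 Preliminaries

A concept class is a nonempty set $H$ of functions $h:\Omega\to\{-1,1\}$. Normed spaces are real. The letter $C$ denotes absolute constants, whose value may change from line to line.

**Definition 2.1** The class $H$ has *margin* $\gamma>0$ in a normed space $X$ if there are vectors $\phi(x)\in X$ and functionals $w_h\in X^*$, all of norm at most $1$, such that
$$h(x)\,w_h(\phi(x))\ge\gamma\qquad\text{for all }h\in H,\ x\in\Omega .$$
Points $x_1,\dots,x_m$ of the unit ball are *shattered with margin* $\gamma$ if for every $y\in\{-1,1\}^m$ some $w$ with $\|w\|\le1$ satisfies $y_iw(x_i)\ge\gamma$ for all $i$.

**Definition 2.2** A normed space is *$\kappa$-smooth*, where $\kappa\ge1$, if for all $f,g$,
$$\tfrac12\left(\|f+g\|^2+\|f-g\|^2\right)\le\|f\|^2+\kappa\|g\|^2 . \tag{1}$$
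The *Perceptron complexity* $\mathrm{pc}(H)$ is the infimum of $\kappa/\gamma^2$ over all $\kappa$-smooth spaces in which $H$ has margin $\gamma$.

Hilbert space is $1$-smooth, and $\ell_q$ is $(q-1)$-smooth for $q\ge2$. In a $\kappa$-smooth space the Perceptron, predicting with the derivative of the squared norm, makes at most $\kappa/\gamma^2$ mistakes.

A margin distribution bound of the form studied in [GHR02] holds as well [KP02, KST08]. Fix $k>0$ and a separable $\kappa$-smooth space. With probability at least $1-\delta$ over $m$ independent examples from its unit ball, every $w$ with $\|w\|\le1$ has expected error at most
$$\frac1m\sum_{j=1}^m e^{-k\max(\nu_j,0)^2}+2\sqrt{\frac{\kappa k}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}},\qquad \nu_j=y_jw(x_j). \tag{2}$$
These two facts motivate Definition 2.2, but our proofs do not use them.

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. A sequence of objects is *predictable* if its $i$th term is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. By a *martingale* we always mean a finite sum $M=\sum_i\varepsilon_if_i$ with predictable vectors $f_i$.

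**Definition 2.3 ([Lit88])** The *Littlestone dimension* of a nonempty class $V$ is the supremum of all $N$ with the following property. There are predictable points $x_1,\dots,x_N\in\Omega$ such that, for every sign sequence, some $h\in V$ has $h(x_i)=\varepsilon_i$ for all $i$. We denote it by $\operatorname{rk}V$ and also call it the *rank* of $V$.

The rank is monotone under inclusion. If $\operatorname{rk}V$ is finite and $V$ is split according to the label of one point, then at most one of the two parts has rank $\operatorname{rk}V$.

## 3 A Margin Representation for Littlestone Classes

The following theorem is the main result of the paper.

**Theorem 3.1** *Let $H\subseteq\{-1,1\}^\Omega$ have Littlestone dimension $d$, with $1\le d<\infty$. There is a $\kappa$-smooth Banach space $X$ with $\kappa\le Cd\log(2d)$, and there are $\phi(x)\in X$ and $w_h\in X^*$ of norm at most $1$, such that*
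$$w_h(\phi(x))=\tfrac12h(x)\qquad\text{for all }h\in H,\ x\in\Omega .$$
*Moreover, $d\le\mathrm{pc}(H)\le Cd\log(2d)$.*

### 3.1 Constructing the Norm

Throughout this section,
$$b=2^{16+\lceil2\log_2d\rceil},\qquad q=4d\log_2b .$$
Thus $q$ is an even integer with $64\le q\le Cd\log(2d)$, and $2d\le q\le b/2$.

A finite set $S\subseteq\Omega$ partitions $H$ into nonempty *cells*: two concepts are in the same cell if they agree on $S$. A function $g:H\to\mathbb R$ is *determined by* $S$ if it is constant on each cell of $S$. Our space will be a completion of the vector space $\mathcal J$ of all functions determined by finite sets.

**Lemma 3.2** *Let $V\subseteq H$ be nonempty, let $S$ be finite, and let $\Lambda\ge1$. At most one cell $A$ of $S$ has $\operatorname{rk}(V\cap A)=\operatorname{rk}V$. Summing over the cells of $S$ that meet $V$,*
$$\sum_A\Lambda^{\operatorname{rk}(V\cap A)}\le(1+1/\Lambda)^{|S|}\,\Lambda^{\operatorname{rk}V}.$$

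**Proof:** Two different cells disagree at some point, which gives the first claim. Splitting a class by one point creates at most two parts, and at most one of them keeps the rank. So each point of $S$ multiplies the sum by at most $1+1/\Lambda$. ■

For $g$ determined by $S$ and $\Lambda\ge1$, define the *weight*
$$W_\Lambda(g;S)=\sum_{A\text{ cell of }S}\Lambda^{\operatorname{rk}A}\,|g(A)|^q .$$
For fixed $S$ and $\Lambda$, its $q$th root is a norm that dominates $\sup_h|g(h)|$.

We also need a way to guess the value of $g$ from the labels of another finite set $T$. For a cell $V$ of $T$, put $g^T(V)=g(A)$ if $A$ is a cell of $S$ with $\operatorname{rk}(V\cap A)=\operatorname{rk}V$. Put $g^T(V)=0$ if there is no such cell. By Lemma 3.2 the *guess* $g^T$ is well defined. It depends on the pair $(g,S)$ and is determined by $T$.

**Lemma 3.3** *Let $g$ be determined by $S$, let $T$ be finite, and let $\Lambda\ge1$.*

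1. *If $\Lambda'\ge\Lambda$, then $W_{\Lambda'}(g;S)\le(\Lambda'/\Lambda)^dW_\Lambda(g;S)$.*
2. *If $S\subseteq T$ and $|T|\le\Lambda$, then $W_\Lambda(g;T)\le eW_\Lambda(g;S)$.*
3. *If $|T|\le\Lambda$, then $W_\Lambda(g^T;T)\le eW_\Lambda(g;S)$.*
4. *If $S\subseteq T$, then $g^T=g$. In general, if $g^T(h)\ne g(h)$, then the cell of $h$ in $T\cup S$ has smaller rank than its cell in $T$.*

**Proof:** Part 1 holds because all ranks are at most $d$. For part 2, apply Lemma 3.2 to each cell of $S$. For part 3, let $A$ range over the cells of $S$, and $V$ over the cells of $T$ that meet $A$. Then
$$W_\Lambda(g^T;T)\le\sum_A|g(A)|^q\sum_V\Lambda^{\operatorname{rk}(V\cap A)}\le e\sum_A|g(A)|^q\Lambda^{\operatorname{rk}A}.$$
Part 4 is immediate from the definition of the guess. ■

**Definition 3.4** For an integer $s\ge0$, an *$s$-block* is a function $g$, together with a set $S$ that determines it, such that $|S|\le b^s$ and $W_{b^s}(g;S)\le1$. For $f\in\mathcal J$ define
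$$\|f\|_s=\inf\Big\{\sum_j|c_j|:\ f=\sum_jc_jg_j,\ \text{each }g_j\text{ an }s\text{-block}\Big\},$$
$$\|f\|=\inf\Big\{\Big(\sum_{s\ge0}4^s\|f_s\|_s^2\Big)^{1/2}:\ f=\sum_sf_s\Big\},$$
$$\|f\|_{(s)}=\inf\Big\{\sum_{r\ge0}4^r\|f_r\|_{s+r}:\ f=\sum_rf_r\Big\}.$$
All decompositions are finite, and $\inf\emptyset=\infty$.

Every $f\in\mathcal J$ is a multiple of an $s$-block for large $s$, and $\|f\|_s\ge\sup_h|f(h)|$. Hence $\|\cdot\|$ and $\|\cdot\|_{(s)}$ are norms on $\mathcal J$. By the Cauchy–Schwarz inequality,
$$\sup_h|f(h)|\le\sqrt{4/3}\,\|f\|. \tag{3}$$

The auxiliary norm $\|\cdot\|_{(s)}$ measures the cost of spreading a function over the scales $s,s+1,\dots$. For every finite sum we have
$$\Big\|\sum_sf_s\Big\|^2\le4\sum_s4^s\|f_s\|_{(s)}^2 . \tag{4}$$
To see this, take decompositions $f_s=\sum_rf_{s,r}$ and put $\alpha_s=\sum_r4^r\|f_{s,r}\|_{s+r}$. For fixed $r$,
$$\Big\|\sum_sf_{s,r}\Big\|\le\Big(\sum_s4^{s+r}16^{-r}\alpha_s^2\Big)^{1/2}=2^{-r}\Big(\sum_s4^s\alpha_s^2\Big)^{1/2}.$$
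Summing over $r$ gives (4).

### 3.2 Proving the Smoothness Bound

Our goal is the inequality $E\|M\|^2\le Cq\sum_iE\|f_i\|^2$ for all martingales in $\mathcal J$. A renorming then gives (1). We begin with a standard stopping argument, which lets us assume that the square function is bounded.

**Lemma 3.5** *Let $\|\cdot\|'$ and $\|\cdot\|''$ be norms on a vector space, and let $p\ge2$. Suppose that every martingale $M=\sum_i\varepsilon_if_i$ with $\sum_i\|f_i\|'^2\le1$ for all sign sequences satisfies $E\|M\|''^{\,2p}\le\beta^{2p}$. Then every martingale satisfies*
$$E\|M\|''^{\,p}\le(C\beta)^p\,E\Big(\sum_i\|f_i\|'^2\Big)^{p/2}.$$

**Proof:** Put $\sigma_i^2=\sum_{j\le i}\|f_j\|'^2$ and $\sigma=\sigma_N$. The sequence $\sigma_i$ is predictable. For $k\in\mathbb Z$, let $M_k$ be the sum of the terms with $2^{k-1}<\sigma_i\le2^k$. Such terms exist only if $2^k<2\sigma$. Conditioning on the signs that precede the first of them gives
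$$E\|M_k\|''^{\,2p}\le(2^k\beta)^{2p}\Pr[2^k<2\sigma].$$
Let $Y=\max_k2^{-k/2}\|M_k\|''$. Then
$$EY^{2p}\le\beta^{2p}\sum_k2^{kp}\Pr[2^k<2\sigma]\le2^{p+1}\beta^{2p}E\sigma^p,$$
and $\|M\|''\le Y\sum_{2^k<2\sigma}2^{k/2}\le5Y\sqrt\sigma$. The Cauchy–Schwarz inequality finishes the proof. ■

A real martingale $Z=\sum_i\varepsilon_ic_i$ with $\sum_ic_i^2\le1$ satisfies $Ee^{tZ}\le e^{t^2/2}$, and hence $EZ^{2q}\le(C\sqrt q)^{2q}$. So Lemma 3.5 contains the classical inequality
$$E\Big|\sum_i\varepsilon_ic_i\Big|^q\le(C\sqrt q)^q\,E\Big(\sum_ic_i^2\Big)^{q/2} \tag{5}$$
for predictable real $c_i$.

We next apply (5) to all cells at once. The cells and their ranks depend on future signs, so we cannot simply sum over them. Instead we generate a random cell as the martingale evolves.

**Lemma 3.6** *Fix $\Lambda\ge1$, $B\ge0$ and $0\le\tau\le1$. Let the numbers $a_i\ge0$, the sets $T_1\subseteq\dots\subseteq T_N$, and the functions $\delta_i$ be predictable. Suppose that, for all sign sequences, $\sum_ia_i^2\le1$, $|T_N|\le\Lambda$, $\delta_i$ is determined by $T_i$, and $W_\Lambda(\delta_i;T_i)\le B$. Define functions on $H$ by*
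$$Z=\sum_i\varepsilon_ia_i\delta_i,\qquad D=\sum_ia_i^2\,\mathbf 1[\delta_i\ne0].$$
*Then*
$$E\,W_\Lambda\big(Z\cdot\mathbf 1[D\le\tau];\,T_N\big)\le(C\sqrt q)^q\,\tau^{q/2-1}B .$$

**Proof:** Let $T_0=\emptyset$ and $V_0=H$. Given a cell $V_{i-1}$ of $T_{i-1}$, move to each cell $V\subseteq V_{i-1}$ of $T_i$ with probability
$$\Lambda^{\operatorname{rk}V-\operatorname{rk}V_{i-1}}(1+1/\Lambda)^{-|T_i\setminus T_{i-1}|},$$
and call the chosen cell $V_i$. By Lemma 3.2 these probabilities sum to at most $1$. With the remaining probability the walk dies. For every cell $V$ of $T_i$ the product of the transition probabilities telescopes, so
$$e^{-1}\Lambda^{\operatorname{rk}V-d}\le\Pr[V_i=V\mid\varepsilon]\le\Lambda^{\operatorname{rk}V-d}. \tag{6}$$

Let $c_i=\delta_i(V_i)$ if the walk is alive at step $i$ and $\sum_{j\le i}a_j^2\mathbf 1[\delta_j(V_j)\ne0]\le\tau$. Otherwise let $c_i=0$. Put $Z'=\sum_i\varepsilon_ia_ic_i$. If the walk ends in a cell $A$ with $D(A)\le\tau$, then $Z'=Z(A)$. By (6), the expectation we want to bound is therefore at most $e\Lambda^dE|Z'|^q$.

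Drive the walk by auxiliary uniform random variables, independent of the signs. Once these are fixed, the numbers $a_ic_i$ are predictable, so (5) applies. Also $\sum_{i:\,c_i\ne0}a_i^2\le\tau$. Hölder's inequality now gives
$$E|Z'|^q\le(C\sqrt q)^qE\Big(\sum_ia_i^2c_i^2\Big)^{q/2}\le(C\sqrt q)^q\,\tau^{q/2-1}\sum_iE\,a_i^2|c_i|^q .$$
By (6) again, $E[\,|c_i|^q\mid\varepsilon\,]\le\Lambda^{-d}W_\Lambda(\delta_i;T_i)\le\Lambda^{-d}B$. Since $\sum_ia_i^2\le1$, the last sum is at most $\Lambda^{-d}B$. The factors $\Lambda^d$ and $\Lambda^{-d}$ cancel, and the lemma follows. ■

The next lemma is the main step. Its constant does not depend on the scale $s$ or on the length of the martingale.

**Lemma 3.7** *Let $(g_i,S_i)$ be predictable $s$-blocks, and let $a_i\ge0$ be predictable with $\sum_ia_i^2\le1$ for all sign sequences. Then $M=\sum_i\varepsilon_ia_ig_i$ satisfies*
$$\big(E\|M\|_{(s)}^q\big)^{1/q}\le C\sqrt q .$$

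**Proof:** *Sampling the summands.* Give the $i$th summand the interval
$$J_i=\Big[\sum_{j<i}a_j^2,\ \sum_{j\le i}a_j^2\Big).$$
Let $u_1,u_2,\dots$ be independent uniform points of $[0,1)$, independent of the signs. A finite set $K$ of positive integers *hits* $i$ if $u_k\in J_i$ for some $k\in K$. Write
$$S(K,i)=\bigcup\{S_j:\ j\le i,\ K\text{ hits }j\},\qquad S(K)=S(K,N),\qquad g_{i,K}=g_i^{S(K,i)}.$$
For fixed $K$ and fixed points $u_k$, the sequences $S(K,i)$ and $g_{i,K}$ are predictable. Let $Q_r=\{1,\dots,b^r\}$. Then $|S(Q_r)|\le b^{s+r}$.

For each $h\in H$ and $r\ge0$ we construct $K_r(h)\subseteq Q_r$ such that
$$|K_r(h)|\le d,\qquad g_{i,K_r(h)}(h)=g_i(h)\ \text{ whenever }Q_r\text{ hits }i. \tag{7}$$
Start with $K=\emptyset$ and go through $i=1,\dots,N$. If $Q_r$ hits $i$ and $g_{i,K}(h)\ne g_i(h)$, add to $K$ the least $k\in Q_r$ with $u_k\in J_i$. By Lemma 3.3(4), this corrects the $i$th guess and lowers the rank of the cell of $h$ in $S(K)$. It does not change earlier guesses. The rank can be lowered at most $d$ times, which proves (7).

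The construction looks only at the labels of $h$ on $S(Q_r)$. Hence the function
$$G_r(h)=\sum_i\varepsilon_ia_i\,g_{i,K_r(h)}(h)$$
is determined by $S(Q_r)$. Let $\Delta_0=G_0$, and let $\Delta_r=G_r-G_{r-1}$ for $r\ge1$. Almost surely, $Q_r$ hits every $i$ with $a_i>0$ once $r$ is large, and then $G_r=M$. So, almost surely,
$$\|M\|_{(s)}\le\sum_{r\ge0}4^r\,W_{b^{s+r}}\big(\Delta_r;S(Q_r)\big)^{1/q}. \tag{8}$$

*Bounding one difference.* Fix $r$ and put $\Lambda=b^{s+r}$. Consider a pair of sets $K\subseteq Q_r$ and $K'\subseteq Q_{r-1}$, each of size at most $d$. There are at most $(2b^r)^{2d}$ such pairs. For this pair set
$$\delta_i=g_{i,K}-g_{i,K'},\qquad T_i=S(K\cup K',i),$$
and define $Z$ and $D$ as in Lemma 3.6. When $r=0$, take $K'=Q_{-1}=\emptyset$ and $\delta_i=g_{i,K}$ instead. Since $K\cup K'\subseteq Q_r$, we have $|T_N|\le\Lambda$. Parts 1–3 of Lemma 3.3 give
$$W_\Lambda(\delta_i;T_i)\le2^qe^2\,W_\Lambda(g_i;S_i)\le2^qe^2b^{rd}. \tag{9}$$

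Let $I(h)$ be the indicator of the event that no point $u_k$ with $k\in Q_{r-1}\setminus(K\cup K')$ lies in $\bigcup\{J_i:\delta_i(h)\ne0\}$. The function $I$ is determined by $T_N$.

Suppose the pair is $(K_r(h),K_{r-1}(h))$, with the convention $K_{-1}(h)=\emptyset$. Then $\Delta_r(h)=Z(h)$. Also $I(h)=1$, because by (7) both guesses are correct at every index hit by $Q_{r-1}$. Therefore $|\Delta_r|^q\le\sum_{K,K'}|ZI|^q$ at every $h$, and Lemma 3.3(2) gives
$$W_\Lambda\big(\Delta_r;S(Q_r)\big)\le e\sum_{K,K'}W_\Lambda(ZI;T_N). \tag{10}$$

Fix a pair. Let $n=b^{r-1}-2d$ if $r\ge2$, and let $n=0$ otherwise. The set $Q_{r-1}\setminus(K\cup K')$ has at least $n$ elements, and $Z,D,T_N$ do not depend on the corresponding points. The union in the definition of $I(h)$ has length $D(h)$. Averaging over these points therefore replaces $I(h)$ by at most
$$(1-D(h))^n=\Pr[D(h)\le\tau].$$
Here $\tau$ is the minimum of $n$ new independent uniform variables, and $\tau=1$ if $n=0$.

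Now fix $\tau$ and the points indexed by $K\cup K'$, and apply Lemma 3.6 with the bound (9). After averaging we get
$$E\,W_\Lambda(ZI;T_N)\le(C\sqrt q)^q\,b^{rd}\,E\tau^{q/2-1}. \tag{11}$$

*Summing the differences.* For positive integers $j$ and $n$ we have $E\tau^j=j!\,n!/(n+j)!\le(j/n)^j$. If $r\ge2$, then $n\ge b^{r-1}/2$, so $q/n\le b^{2-r}\le1$. Since $q/2-1\ge q/4$ and $b\ge16^4$,
$$\big(E\tau^{q/2-1}\big)^{1/q}\le b^{(2-r)/4}\le16^{2-r}.$$
The bound $16^{2-r}$ holds trivially for $r<2$ as well. Combining it with (10) and (11), and using $b^{3d/q}\le2$, gives
$$\Big(E\,W_{b^{s+r}}\big(\Delta_r;S(Q_r)\big)\Big)^{1/q}\le C\sqrt q\;(4b^{3r})^{d/q}\,16^{-r}\le C\sqrt q\;8^{-r}.$$
The lemma follows from (8) and Minkowski's inequality. ■

**Proof of Theorem 3.1:** We first pass from blocks to general increments. Let $M=\sum_i\varepsilon_if_i$ satisfy $\sum_i\|f_i\|_s^2\le1$ for all sign sequences. Each $f_i$ equals $2\|f_i\|_s$ times a finite convex combination of $s$-blocks. For each $i$ and each value of $\varepsilon_1,\dots,\varepsilon_{i-1}$, choose one block at random according to this combination. This expresses $M/2$ as an average of martingales to which Lemma 3.7 applies. By convexity, $(E\|M\|_{(s)}^4)^{1/4}\le C\sqrt q$.

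Apply Lemma 3.5 with $p=2$ on the span of the $s$-blocks. Every martingale in this span then satisfies
$$E\|M\|_{(s)}^2\le Cq\sum_iE\|f_i\|_s^2 .$$

Now let $M=\sum_i\varepsilon_if_i$ be any martingale in $\mathcal J$. Choose predictable decompositions $f_i=\sum_sf_{i,s}$ with $\sum_s4^s\|f_{i,s}\|_s^2\le2\|f_i\|^2$. By (4),
$$E\|M\|^2\le4\sum_s4^sE\Big\|\sum_i\varepsilon_if_{i,s}\Big\|_{(s)}^2\le\beta^2\sum_iE\|f_i\|^2,\qquad\beta^2=Cq. \tag{12}$$

We renorm following Pisier [Pis75]. Put $\kappa=2\beta^2$ and
$$U(f)=\sup_M\Big\{E\|f+M\|^2-\kappa\sum_iE\|f_i\|^2\Big\},$$
where $M=\sum_i\varepsilon_if_i$ ranges over all martingales in $\mathcal J$. Taking $M=0$ gives $U(f)\ge\|f\|^2$, and (12) gives $U(f)\le2\|f\|^2$. The function $U$ is a supremum of convex functions, and $U(tf)=t^2U(f)$ for real $t$. Hence $\sqrt U$ is a norm.

Consider a martingale that starts with the step $\varepsilon_1g$ and then, according to $\varepsilon_1$, follows a nearly optimal martingale for $f+g$ or for $f-g$. It shows that
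$$U(f)\ge\tfrac12\big(U(f+g)+U(f-g)\big)-\kappa\|g\|^2 .$$
Since $\|g\|^2\le U(g)$, the norm $\sqrt U$ satisfies (1). Let $X$ be the completion of $\mathcal J$ in this norm.

For $x\in\Omega$, the function $e_x(h)=h(x)$ is determined by $\{x\}$, and $W_1(e_x;\{x\})\le2$. So its norm in $X$ is at most $2^{1/2+1/q}\le3/2$. Put
$$\phi(x)=\tfrac23e_x,\qquad w_h(f)=\tfrac34f(h).$$
By (3), $w_h$ extends to a functional of norm at most $1$ on $X$, and $w_h(\phi(x))=h(x)/2$. This proves the first assertion, and it gives $\mathrm{pc}(H)\le4\kappa$.

The lower bound is the usual one. Suppose $H$ has margin $\gamma$ in some $\kappa$-smooth space. Take $x_1,\dots,x_d$ from Definition 2.3 and let $M=\sum_i\varepsilon_i\phi(x_i)$. For every sign sequence, a consistent concept $h$ gives $\|M\|\ge w_h(M)\ge\gamma d$. Iterating (1) gives $E\|M\|^2\le\kappa d$. Hence $d\le\kappa/\gamma^2$. ■

**Corollary 3.8** *For a class $H\subseteq\{-1,1\}^\Omega$ the following are equivalent:*

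1. *$H$ has finite Littlestone dimension.*
2. *$H$ has a positive margin in a $\kappa$-smooth Banach space, for some finite $\kappa$.*
3. *$H$ has a positive margin in a uniformly convex Banach space.*

**Proof:** Theorem 3.1 gives (1)⇒(2); a class of rank $0$ is a single concept and has margin $1$ in $\mathbb R$. A $\kappa$-smooth space is uniformly smooth, and so has an equivalent uniformly convex norm [Enf72]. This gives (2)⇒(3).

In a uniformly convex space there are $p>1$ and $B<\infty$ such that $E\|M\|^p\le B\sum_iE\|f_i\|^p$ for all martingales [Pis75]. The last paragraph of the preceding proof then gives $(\gamma N)^p\le BN$ for every $N$ admissible in Definition 2.3. This bounds $N$ and proves (3)⇒(1). ■

## 4 Analysis

In Euclidean space, the parameter $k$ of the bound (2) can be read as the dimension of a projection. We now show that once the norm is free, neither margin nor dimension reduces to the other.

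### 4.1 Margin without Low Dimension

By [GHR02, Lemma 3.2], the projection profile of a Euclidean problem with margin $1/2$ is at most $3e^{-k/200}$. The same random projection achieves this for every such problem. Theorem 3.1 and a standard counting argument show that smooth norms have no analogue of this fact.

**Theorem 4.1** *There is a $C$-smooth Banach space $X$ with the following property. For every $k$ and $\eta>0$ there are finitely many pairs $(w_\ell,\mathcal D_\ell)$, where $\|w_\ell\|\le1$, the distribution $\mathcal D_\ell$ has finite support in the unit ball, and $|w_\ell|=1/2$ on this support. For every map $R:X\to\mathbb R^k$ and all vectors $v_\ell\in\mathbb R^k$, the average over $\ell$ of*
$$\Pr_{x\sim\mathcal D_\ell}\big[\operatorname{sign}(v_\ell^TR(x))\ne\operatorname{sign}(w_\ell(x))\big]$$
*is at least $1/2-\eta$.*

Thus every random map into $\mathbb R^k$ has expected error at least $1/2-\eta$ on one of these problems, even if the projected classifier is then chosen optimally.

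**Proof:** The projective plane of prime order $p$ has $N=p^2+p+1$ points, $N$ lines, and $N(p+1)$ incidences. Give each incidence an independent uniform sign. Let $k=\lfloor\sqrt p\rfloor$ and $\eta=p^{-1/8}$.

The $N\times N$ real matrices of rank at most $k$ have at most $(CN)^{2kN}$ sign patterns, with zero allowed as a sign [War68, PR93]. By Hoeffding's inequality, a fixed pattern agrees with more than a $1/2+\eta$ fraction of the incidence signs with probability at most $e^{-2\eta^2N(p+1)}$. So for every large $p$ there is a choice of signs for which no such pattern does.

For a line $\ell$, let $h_\ell$ take the chosen signs on the points of $\ell$ and the value $-1$ elsewhere. Let $H$ consist of all these concepts, defined on the disjoint union of the planes. Two distinct points are both positive for at most one concept, so $1\le\operatorname{rk}H\le2$. Apply Theorem 3.1 to $H$, and let $\mathcal D_\ell$ be the image under $\phi$ of the uniform distribution on $\ell$. For given $k$ and $\eta$, use the lines of one sufficiently large plane. ■

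### 4.2 Low Dimension without Margin

Statistical margin bounds require less than smoothness. They hold whenever a margin limits the size of shattered sets. James constructed a nonreflexive space of type $2$ [Jam78] (see also [PX87]). In such a space statistical margin bounds hold, and threshold functions have a positive margin although their Littlestone dimension is infinite. One might therefore expect a version of Theorem 3.1 for the VC dimension. It already fails in the plane.

For a nonvertical line $\ell\subset\mathbb R^2$, let $h_\ell$ equal $1$ strictly above $\ell$ and $-1$ elsewhere.

**Theorem 4.2** *Suppose the class $\{h_\ell\}$ of upper half-planes has a positive margin in a normed space $X$. Then for every $m$ and every $\gamma'<1$, the unit ball of $X$ contains $m$ points that are shattered with margin $\gamma'$.*

The proof adapts Lafforgue's factorization of point–line averages over local rings into small Fourier transforms [Laf09]. We carry it over to real half-planes by an averaging argument and an expansion in digits.

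Let $\rho_m\le1$ be the least number such that, for all $f_1,\dots,f_m\in X$,
$$E\Big\|\frac1m\sum_i\varepsilon_if_i\Big\|^2\le\rho_m^2\cdot\frac1m\sum_i\|f_i\|^2 .$$
Expectations over binary strings below are uniform.

**Lemma 4.3** *Every $f:\{0,1\}^m\to X$ satisfies $E_a\big\|E_x(-1)^{a\cdot x}f(x)\big\|^2\le\rho_m^2E_x\|f(x)\|^2$.*

**Proof:** Let $x^{\oplus i}$ be $x$ with its $i$th bit flipped. Changing variables and averaging over $i$ gives
$$E_x(-1)^{a\cdot x}f(x)=E_x(-1)^{a\cdot x}\,\frac1m\sum_i(-1)^{a_i}f(x^{\oplus i}).$$
Apply Jensen's inequality in $x$, and then the definition of $\rho_m$ with the signs $(-1)^{a_i}$. ■

Let $n=mL$ with $L\ge2$. For $a,x\in\{0,1\}^n$, indexed from $0$, put
$$z_k=z_k(a,x)=\sum_{i+j=k}a_ix_j\in\{0,\dots,n\},\qquad\pi(a,x)=(z_0,\dots,z_{n-m-1}).$$
For a finitely supported $\xi:\{0,1\}^n\times\mathbb Z^{n-m}\to X$, define
$$\|\xi\|^2=E_x\sum_y\|\xi(x,y)\|^2,\qquad(P\xi)(a,c)=E_x(-1)^{z_{n-1}}\,\xi\big(x,\,c+\pi(a,x)\big).$$

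**Lemma 4.4** $\|P\xi\|\le\rho_m^L\|\xi\|$.

**Proof:** Cut $a$ and $x$ into consecutive groups $a^0,\dots,a^{L-1}$ and $x^0,\dots,x^{L-1}$ of $m$ bits. Let a bar denote reversal of a group. Then
$$z_{n-1}=\sum_ja^j\cdot\bar x^{\,L-1-j}.$$
Write $\pi=\sum_j\pi_j$, where $\pi_j$ collects the products that involve $a^j$. A product of a bit of $a^j$ and a bit of $x^l$ contributes only to some $z_k$ with $k\ge(j+l)m$. So $\pi_j$ depends only on $a^j$ and $x^0,\dots,x^{L-2-j}$.

Put $\xi_0=\xi$, and for $0\le j<L$ define
$$\xi_{j+1}(a^0,\dots,a^j,x^0,\dots,x^{L-2-j},c)=E_{x^{L-1-j}}(-1)^{a^j\cdot\bar x^{L-1-j}}\,\xi_j(a^0,\dots,a^{j-1},x^0,\dots,x^{L-1-j},c+\pi_j).$$
Then $\xi_L=P\xi$. The shift $\pi_j$ does not depend on the group being averaged, so it disappears when the squared norm is summed over $c$. Lemma 4.3 then gives $\|\xi_{j+1}\|\le\rho_m\|\xi_j\|$. ■

**Proof of Theorem 4.2:** It suffices to show that $\rho_m=1$ for all $m$. Indeed, suppose $\rho_m=1$. Take tuples with $\frac1m\sum_i\|f_i\|^2=1$ that approach equality in
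$$E\Big\|\frac1m\sum_i\varepsilon_if_i\Big\|^2\le\Big(\frac1m\sum_i\|f_i\|\Big)^2\le1 .$$
Then every $\|f_i\|$ tends to $1$, and so does the norm of each of the $2^m$ signed averages. The norming functionals of these averages shatter the normalized points with a margin that tends to $1$.

Suppose, then, that the half-planes have margin $\gamma>0$ and that $\rho_m<1$ for some $m$.

*Averaging.* The maps $(s_1,s_2)\mapsto(s_1+\alpha,\ \lambda s_2+\mu s_1+\nu)$ with $\lambda>0$ form a solvable group $G$. As a discrete group it is amenable, so there is a right-invariant mean on its bounded functions. For a point $p$ and a nonvertical line $\ell$, put
$$\Gamma_g(p,\ell)=w_{g\ell}(\phi(gp)),$$
and let $\bar\Gamma(p,\ell)$ be the mean of this quantity over $g\in G$.

The group acts transitively on the pairs with $p$ above $\ell$, and also on the pairs with $p$ below $\ell$. Hence $\bar\Gamma$ equals a constant $\gamma_+\ge\gamma$ on the first set of pairs and a constant $\gamma_-\le-\gamma$ on the second.

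*A finite configuration.* Let $t=1/(4n)$, and write $[v]=\sum_kv_kt^k$ for an integer vector $v$ indexed from $0$. Let $\ell(a,c)$ be the line with slope $[a]$ and intercept $[c]$. For $\zeta\in\{0,\dots,n\}^m$ and $\sigma=\pm1$, let
$$p_{\zeta,\sigma}(x,y)=\big([x],\ [y]+t^{n-m}[\zeta]+\sigma t^{n-1}/2\big).$$
Write $z'=(z_{n-m},\dots,z_{n-1})$, reindexed from $0$. Since $[a][x]=\sum_kz_kt^k$, the height of $p_{\zeta,\sigma}(x,c+\pi(a,x))$ above $\ell(a,c)$ is
$$t^{n-1}\big(j+\sigma/2-\theta\big),\qquad j=t^{1-m}[\zeta-z'],\qquad 0\le\theta\le\frac{nt}{1-t}\le\frac13 .$$
The number $j$ is an integer. By uniqueness of expansions in base $4n$, it vanishes exactly when $\zeta=z'$. So the sign of the height is $\sigma$ if $\zeta=z'$. Otherwise the sign is nonzero and does not depend on $\sigma$.

For a function $\Gamma$ of a point and a line, define
$$\Phi(\Gamma)=\sum_{\zeta,\sigma}\sigma(-1)^{\zeta_{m-1}}\;E_{a,x,c}\Big[(-1)^{z_{n-1}}\,\Gamma\big(p_{\zeta,\sigma}(x,c+\pi(a,x)),\ \ell(a,c)\big)\Big],$$
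where $c$ is uniform in $\{1,\dots,n^2\}^{n-m}$. In $\Phi(\bar\Gamma)$ the terms with $\zeta\ne z'$ cancel, and so
$$\Phi(\bar\Gamma)=\gamma_+-\gamma_-\ge2\gamma .$$

*The contradiction.* Fix $g$, $\zeta$ and $\sigma$. Let $\xi(x,y)=\phi(g\,p_{\zeta,\sigma}(x,y))$ for $y\in\{1,\dots,n^2+n\}^{n-m}$, and let $\xi=0$ elsewhere. The corresponding expectation in $\Phi(\Gamma_g)$ equals $E_{a,c}\,w_{g\ell(a,c)}\big((P\xi)(a,c)\big)$. By Lemma 4.4, its absolute value is at most
$$n^{-(n-m)}\|P\xi\|\le\rho_m^L(1+1/n)^{(n-m)/2}\le2\rho_m^L .$$
Thus $|\Phi(\Gamma_g)|\le4(n+1)^m\rho_m^L$ for every $g$. Since $\Phi$ is a finite linear combination of values, the same bound holds for $\bar\Gamma$. We conclude that
$$\gamma\le2(mL+1)^m\rho_m^L .$$
The right side tends to $0$ as $L\to\infty$, which is a contradiction. ■

### 4.3 Comparison with Existing Results

The elementary representation in $\ell_q(H)$ gives $\mathrm{pc}(H)=O(\log|H|)$ for a finite class with at least two concepts. Theorem 3.1 replaces $\log|H|$ by the Littlestone dimension, up to a logarithm. The latter is never larger, and it can be constant for infinite classes.

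For infinite classes, a weaker representation follows from classical results. A class of finite Littlestone dimension satisfies Grothendieck's double limit condition, so the factorization theorem of [DFJP74] gives it a margin in a reflexive space. Reflexivity alone implies no mistake bound and no sample bound. The uniform version of that factorization theorem is false for general operators [Bea76]. Corollary 3.8 shows that it holds for operators given by sign matrices.

Srebro, Sridharan and Tewari [SST11] showed that mirror descent with a suitable regularizer is nearly optimal for online linear problems. Their regularizer controls steps taken from the given data set. Inequality (1) must hold for every step in the space, including the sums produced by earlier steps. Lemma 3.7 supplies this closure property. The distinction matters already for independent samples: half-planes satisfy the optimal Rademacher bound on their own data, yet by Theorem 4.2 they fit into no normed space that satisfies such a bound.

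Several tools in Section 3 come from earlier work. The guess $g^T$ is a form of Littlestone's Standard Optimal Algorithm [Lit88]. Indexing predictors by at most $d$ corrections is from [BPS09], and sequential chaining for Littlestone classes is from [ABD+21]. Combining scales in a sum of norms follows [DFJP74, PX87]. What is added here is the weighting of cells by rank, under which chaining loses nothing as the scale $s$ grows.

Finally, Theorem 4.1 is in the spirit of [BES02], which treats Euclidean targets. A recent preprint [Sph26] shows that uniformly convex spaces can be far from Hilbert space in a metric sense, by constructing one whose unit sphere has no uniform embedding into Hilbert space. Theorem 4.2 gives a negative answer to the question of [ALMW26] for a $\pm1$-valued class of VC dimension $2$, to which their argument about rates does not apply.

## 5 Conclusions

The $\pm1$-valued classes that have a margin in a smooth norm are exactly those of finite Littlestone dimension. For these classes the best Perceptron bound is within a logarithmic factor of the optimal mistake bound. The reduction from margin to dimension by random projection does not extend to all smooth norms, and there is no reduction in the other direction even in the plane.

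Three questions remain open. We do not know whether the factor $\log(2d)$ in Theorem 3.1 is necessary. We have no combinatorial description of the classes that have a margin in a space with statistical margin bounds; they include thresholds and exclude half-planes. Finally, Theorem 4.2 requires a margin at every point. It would be interesting to know whether it survives when a constant fraction of the margin distribution may be discarded.
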